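# Peak Interference and the Capacity of a Cluster-Head with Per-Symbol Decoding in Transmit-Only Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transmit-only sensors that send packets of a common duration to a cluster-head at Poisson times, each packet being received with constant power. Exact analyses of this non-slotted channel have averaged the interference over a packet. If instead each symbol must meet an SINR threshold $\gamma$, reception depends on the *peak* interference, for which a closed formula was sought and not found. We give its Laplace transform explicitly, for arbitrary sensor placement, path loss and fading.

We then determine the capacity of a cluster-head in this per-symbol model, without interference cancellation. Lengthening all packets by a common ideal erasure code adds an independent nonnegative term to the interference that a packet must overcome, so it helps no sensor. If there is noise or infinite total traffic, uncoded packets and a preemptive receiver with $\lceil1/\gamma\rceil$ demodulators maximize the received information at all locations at once. For a homogeneous noise-free network with power-law path loss, we obtain the capacity in closed form. At exponent 4 it is $e^{-2G/\pi}\approx0.558$ times the throughput of slotted Aloha, where $G$ is Catalan's constant. We also solve Erlang's loss model with peak interference, for finite total traffic and any static admission policy.

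## I. Introduction

In this paper we determine how much information a cluster-head can collect from transmit-only sensors when it decodes symbol by symbol. Such sensors can neither listen nor be synchronized, so they share the channel by pure (non-slotted) Aloha. Błaszczyszyn and Radunović [1] modeled the cluster-head as an Erlang loss system in which lost packets still interfere. They computed its reception probability and optimized static admission policies for bounds on that probability.

Their analysis assumes that interleaving and combining average the interference over a packet. This average is linear in the Poisson traffic, which makes it tractable. A simpler radio loses a symbol whenever the signal-to-interference-and-noise ratio (SINR) falls below a threshold, and it loses an uncoded packet with its worst symbol. The relevant quantity is then the maximum of a shot noise. Błaszczyszyn and Mühlethaler [2], [3] formulated this *maximal interference constraint* for the same Poisson traffic. They reported that they could not derive closed formulas for it, and studied it by simulation.

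We solve this problem, and use the solution to optimize over all receivers. Throughout, traffic is Poisson, packets have a common duration, a packet's received power is constant, and interference is not cancelled.

- We find the law of the peak interference for any distribution of received powers (Theorem III.1). In a homogeneous network with power-law path loss, it is the interference of slotted Aloha at a *random* load, whose density is explicit (Corollary III.2).
- We find the exact effect of an ideal erasure code, common to all sensors and sent inside each packet. No code rate improves any packet's chance of being decodable (Theorem III.3).
- We obtain the reception formula of the loss model of [1] under the peak criterion, for finite total traffic (Proposition III.4).
- Given noise or infinite total traffic, we identify the largest density of received information over these codes and all receivers (Theorem III.5). For a homogeneous noise-free power-law network we evaluate its integral in closed form (Theorem III.6).

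*Related work.* The closest works are [1]–[3]. For path-loss exponent $\eta$, the averaged interference is that of slotted Aloha at a load multiplied by the constant $2\eta/(\eta+2)$ [3]. For the peak, Kaynia and Jindal [4] give outage bounds based on dominant interferers. When all powers are equal, the peak is a scan statistic with a classical law [5], and Slepian [6] solved the Gaussian counterpart. We know of no earlier formula for general powers.

Our tools are classical. They are Spitzer's combinatorial lemma [7], the quantile identity of Wendel and Port in Dassios' continuous-time form [8], the Cifarelli–Regazzini inversion for Dirichlet means [9], and the Wiener–Hopf factorization of Toeplitz matrices. The contribution is the reduction of the interference problem to these tools, and its consequences. Exponentials of triangular Toeplitz matrices have been used in multi-antenna coverage analysis [12], and receivers that switch to a stronger packet exist in practice [13].

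Section II sets out the model. Section III states the results and solves the optimization problems, and Section IV gives numerical values. The Appendix contains the probabilistic proofs.

## II. System assumptions

### A. Events and traffic

The cluster-head is at the origin. We use the Poisson rain of [1]: transmissions start at the points $(T_n,X_n)$ of a Poisson process on $\mathbb R\times\mathbb R^2$ with intensity $\lambda_e\,dt\times\lambda_s(x)\,dx$. Packet $n$ is received with power $P_n=\bar PL(X_n)H_n$. Here $\bar P$ is the emitted power, $L>0$ is the attenuation, and the fading variables $H_n>0$ are i.i.d. copies of $H$, independent of the rain. *Rayleigh fading* means that $H$ is exponential with mean 1.

The pairs $(T_n,P_n)$ form a Poisson process with intensity $dt\,\nu(dp)$, where
$$\nu(dp)=\lambda_e\int \mathbf P\{\bar PL(x)H\in dp\}\,\lambda_s(x)\,dx .$$
Our results on interference hold for every nonzero measure $\nu$ on $(0,\infty)$ with $\int\min(1,p)\,\nu(dp)<\infty$. In particular they cover fixed sensors that emit Poisson streams. The total traffic $|\nu|=\nu((0,\infty))$ may be infinite. Put
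$$\psi(z)=\int(1-e^{-zp})\,\nu(dp),\qquad \operatorname{Re}z>0 .$$

The *homogeneous network* has constant $\lambda_s$ on the whole plane and $L(x)=\kappa|x|^{-\eta}$, with $\eta>2$. Writing $\delta=2/\eta$ and assuming $\mathbf EH^\delta<\infty$, we have
$$\nu([p,\infty))=c\,p^{-\delta},\qquad \psi(z)=c\,\Gamma(1-\delta)z^\delta,\qquad c=\pi\lambda_e\lambda_s(\bar P\kappa)^\delta\,\mathbf EH^\delta. \tag{2.1}$$

### B. Reception

A packet carries a payload of duration $B>0$ and redundancy of duration $b\ge0$, both common to all sensors. It lasts $\ell=B+b$. By Slivnyak's theorem, a typical packet starting at time 0 sees the interference
$$I(t)=\sum_nP_n\,\mathbf 1(T_n\le t<T_n+\ell),\qquad 0\le t<\ell,$$
independently of its own power $P$.

The packet is *clean* at time $t$ if $P\ge\gamma(W+I(t))$, where $\gamma>0$ is the threshold and $W\ge0$ is the constant noise power. It is *decodable* if it is clean for a total time of at least $B$. This describes an ideal erasure code. Equivalently, $P\ge\gamma(W+Q_{B,b})$, where
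$$Q_{B,b}=\inf\bigl\{y:\ \operatorname{Leb}\{t\in[0,\ell):I(t)\le y\}\ge B\bigr\}.$$

For a system whose packets last $\ell$, write
$$M_\ell=\sup_{0\le t<\ell}I(t),\qquad m_\ell=\inf_{0\le t<\ell}I(t),\qquad m_0=0 .$$
Since $I$ is right-continuous, $Q_{B,0}=M_B$. Thus $b=0$ is the maximal interference constraint of [2], [3].

### C. Synchronization and decoding

A demodulator holds one packet at a time. A packet is delivered if it is decodable and is held throughout its duration. Every packet interferes, whether held or not. A *receiver* is any rule for assigning packets to demodulators. Two receivers play a special role.

The *locking receiver* of [1] has one demodulator. A static policy declares each packet admissible, independently of the others, with a probability that depends on its location and power. An admissible packet that finds the demodulator idle is held until its end.

The *tracking receiver* holds, at each time, exactly those packets on the air that have been clean at every instant since their arrival. It is causal and preemptive.

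### D. Design goals and performance metrics

The density of received information $\rho(x)$ is the long-run number of delivered packets per unit of time and area around $x$. The total throughput is $U=\int\rho(x)\,dx$. We keep the traffic, $B$, $\bar P$ and $\gamma$ fixed, and optimize over $b$ and the receiver. We write $\gamma_x=\gamma/(\bar PL(x))$.

## III. Analysis

### A. Peak interference

For $\xi>0$ and $|\theta|<\pi/2$, define
$$z_\theta=\frac\xi2(1+i\tan\theta),\qquad a_\xi(\theta)=2\operatorname{Re}\psi(z_\theta).$$
Let $\langle\cdot\rangle$ denote the uniform average over $\theta\in(-\pi/2,\pi/2)$, and put $F_\xi(s)=\langle\mathbf 1(a_\xi\le s)\rangle$.

**Theorem III.1.** *For all $\xi>0$ and $B>0$,*
$$\mathbf Ee^{-\xi M_B}=\int_0^\infty e^{-Bs}\mu_\xi(s)\,ds,\qquad \mu_\xi(s)=\frac{\sin(\pi F_\xi(s))}{\pi}\,e^{-\langle\log|s-a_\xi|\rangle}. \tag{3.1}$$
*The function $\mu_\xi$, defined almost everywhere, is a probability density with mean $2\psi(\xi)$. For $q\ge0$, with $\nu$ fixed,*
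$$\int_0^\infty e^{-qB}\,\mathbf Ee^{-\xi M_B}\,dB=e^{-\langle\log(q+a_\xi)\rangle}. \tag{3.2}$$

The proof is in Appendix A. For comparison, the interference in slotted Aloha at the same load has Laplace transform $e^{-B\psi(\xi)}$.

**Corollary III.2.** *In the homogeneous network,*
$$\mathbf Ee^{-\xi M_B}=\mathbf Ee^{-ZB\psi(\xi)}, \tag{3.3}$$
*where $Z$ has the density in (3.1) with $a_\xi$ replaced by*
$$a(\theta)=\frac{2\cos\delta\theta}{(2\cos\theta)^\delta}.$$
*The law of $Z$ depends only on $\delta$. It satisfies $Z\ge2^{1-\delta}$, $\mathbf EZ=2$, and*
$$\mathbf EZ^{-1}=\chi(\delta):=\exp\Bigl(-\frac2\pi\int_0^{\pi/2}\log(2\cos\delta\theta)\,d\theta\Bigr). \tag{3.4}$$

*Proof.* We have $z_\theta=\xi e^{i\theta}/(2\cos\theta)$, so (2.1) gives $a_\xi=\psi(\xi)a$. Rescaling (3.1) yields (3.3) and the mean of $Z$. The function $a$ is even, and $(\log a)'=\delta(\tan\theta-\tan\delta\theta)>0$ for $\theta>0$. Hence the density vanishes below $a(0)=2^{1-\delta}$. Finally, (3.2) with $q=0$ gives $\mathbf EZ^{-1}=e^{-\langle\log a\rangle}$, and $\langle\log(2\cos\theta)\rangle=0$. ∎

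Thus the success probability of an uncoded packet is the slotted one averaged over a random load multiplier $Z$. This holds for any noise level and any law of the useful signal.

### B. Density of information

We first describe the effect of redundancy. A code tolerates some bad symbols, but it also lengthens every packet. The next theorem gives the exact balance.

**Theorem III.3.** *For all $B>0$ and $b\ge0$,*
$$Q_{B,b}\overset{d}{=}M_B+m_b', \tag{3.5}$$
*where $m_b'$ has the law of $m_b$ and is independent of $M_B$. For $q,\xi>0$,*
$$\int_0^\infty e^{-qb}\,\mathbf Ee^{-\xi m_b}\,db=\frac{e^{\langle\log(q+a_\xi)\rangle}}{(q+\psi(\xi))^2}. \tag{3.6}$$

The proof is in Appendix B. Since $m_b'\ge0$, a packet of any given power is at least as likely to be decodable without the code as with it.

Next we consider the locking receiver, with $b=0$ and $|\nu|<\infty$. Let $\lambda>0$ be the rate of admissible packets. Let $\nu^\circ$ be the part of $\nu$ due to non-admissible packets, and define $\psi^\circ$ from it as $\psi$ is defined from $\nu$. For $|\zeta|=1$, $\zeta\ne1$, put $z=\xi/(1-\zeta)$, so that $\operatorname{Re}z=\xi/2$. Set
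$$f(\zeta)=\psi(z)+\psi(\bar z),\qquad g(\zeta)=\lambda+\psi(z)+\psi^\circ(\bar z).$$
For a bounded function $h$ on the unit circle with Fourier coefficients $h_n$, let $\mathsf T_h=(h_{j-k})_{j,k\ge0}$ be its Toeplitz matrix.

**Proposition III.4.** *Under these assumptions, an admissible packet finds the receiver idle with probability $1/(1+\lambda B)$. Given that it does, its peak interference is independent of its own location and power, and has Laplace transform*
$$\mathcal L(\xi)=\Bigl[e^{-B\mathsf T_g}+\lambda\int_0^Be^{-(B-t)\mathsf T_f}\,e^{-t\mathsf T_g}\,dt\Bigr]_{00}. \tag{3.7}$$
*For $q>0$, let $\alpha_n$ and $\beta_n$ be the Fourier coefficients of $\log(q+f)$ and $\log(q+g)$. Define $u_n,v_n$ by*
$$\sum_{n\ge0}u_n\zeta^n=e^{-\sum_{n\ge1}\alpha_n\zeta^n},\qquad \sum_{n\ge0}v_n\zeta^n=e^{-\sum_{n\ge1}\beta_n\zeta^n}.$$
*Then*
$$\int_0^\infty e^{-qB}\mathcal L(\xi)\,dB=e^{-\beta_0}\Bigl(1+\lambda e^{-\alpha_0}\sum_{n\ge0}u_nv_n\Bigr). \tag{3.8}$$

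The proof is in Appendix C. With Rayleigh fading and an admission probability $d(x)$ that depends only on location, we obtain
$$\rho(x)=\frac{\lambda_e\lambda_s(x)\,d(x)}{1+\lambda B}\,e^{-\gamma_xW}\mathcal L(\gamma_x).$$
This is the reception formula of [1] without the interleaving assumption. The matrix entries are explicit, because the coefficient of $\zeta^n$ in $\psi(\xi/(1-\zeta))$ is then
$$\lambda_e\int\frac{\xi\bar PL(x)}{(1+\xi\bar PL(x))^{n+1}}\,\lambda_s(x)\,dx .$$
For $\psi^\circ$, insert the factor $1-d(x)$.

### C. Optimizing the coverage

Define
$$\rho^*(x)=\lambda_e\lambda_s(x)\,\mathbf P\{\bar PL(x)H\ge\gamma(W+M_B)\},$$
with $H$ independent of $M_B$. Under Rayleigh fading, Theorem III.1 gives
$$\rho^*(x)=\lambda_e\lambda_s(x)\,e^{-\gamma_xW}\int_0^\infty e^{-Bs}\mu_{\gamma_x}(s)\,ds. \tag{3.9}$$

**Theorem III.5.**

1. *For every $b\ge0$ and every receiver, even one with unlimited demodulators and knowledge of the future, $\rho\le\rho^*$. Under Rayleigh fading, $\rho(x)\le\rho^*(x)\,\mathbf Ee^{-\gamma_xm_b}$, and the last factor is less than 1 when $b>0$.*
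2. *Suppose that $W>0$ or $|\nu|=\infty$. With $b=0$, the tracking receiver attains $\rho=\rho^*$ and uses at most $\lceil1/\gamma\rceil$ demodulators. For $\gamma\ge1$, one demodulator suffices.*

*Proof.* Only decodable packets can be delivered. By the Campbell–Mecke formula and the ergodic theorem, their density is
$$\lambda_e\lambda_s(x)\,\mathbf P\{\bar PL(x)H\ge\gamma(W+Q_{B,b})\}.$$
Both bounds now follow from (3.5). For $b>0$, there is a positive probability that two overlapping interferers together cover $[0,b)$. So $\mathbf P\{m_b>0\}>0$.

For $b=0$, the tracking receiver holds every decodable packet from start to end. It remains to count demodulators, which is the usual pole-capacity argument. Let $\Sigma$ be the total power on the air at some instant, and suppose that $k$ packets are clean. Each has power at least $\frac{\gamma}{1+\gamma}(W+\Sigma)$. Their combined power is strictly less than $W+\Sigma$, because $W>0$ or infinitely many packets are on the air. Hence $k<1+1/\gamma$, that is, $k\le\lceil1/\gamma\rceil$. ∎

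*Remark.* In [1], max-min coverage and total throughput call for different admission policies. Under the assumptions of part 2, this conflict disappears: one preemptive receiver maximizes every increasing functional of $\rho$.

### D. Optimizing the total throughput

**Theorem III.6.** *In the homogeneous network with $W=0$, the largest total throughput over all $b\ge0$ and all receivers is*
$$U^*=\frac{1}{B\gamma^{\delta}}\,\frac{\sin\pi\delta}{\pi\delta}\,\chi(\delta), \tag{3.10}$$
*for any traffic density and any fading with $\mathbf EH^\delta<\infty$. For $\eta=4$,*
$$U^*=\frac{2\,e^{-2G/\pi}}{\pi B\sqrt\gamma},\qquad G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.$$
*For $W>0$, the largest total throughput increases with $\lambda_e\lambda_s$ and tends to (3.10).*

*Proof.* By Theorem III.5 and (2.1), the largest throughput is
$$\mathbf E\,\nu([\gamma(W+M_B),\infty))=c\gamma^{-\delta}\,\mathbf E(W+M_B)^{-\delta}.$$
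By (3.3) and Tonelli's theorem,
$$\mathbf EM_B^{-\delta}=\frac1{\Gamma(\delta)}\int_0^\infty\xi^{\delta-1}\,\mathbf Ee^{-ZBc\Gamma(1-\delta)\xi^\delta}\,d\xi=\frac{\mathbf EZ^{-1}}{Bc\,\Gamma(1+\delta)\Gamma(1-\delta)}.$$
Together with (3.4), this gives (3.10).

Integrating the series $\log(2\cos u)=\sum_{n\ge1}(-1)^{n+1}n^{-1}\cos2nu$ gives
$$-\log\chi(\delta)=\frac1{\pi\delta}\sum_{n\ge1}(-1)^{n+1}\frac{\sin n\pi\delta}{n^2}. \tag{3.11}$$
At $\delta=1/2$ this equals $2G/\pi$.

Finally, by (3.3), the law of $M'=c^{-1/\delta}M_B$ does not depend on $c$. The throughput equals $\gamma^{-\delta}\mathbf E(Wc^{-1/\delta}+M')^{-\delta}$, and monotone convergence gives the last claim. ∎

Slotted Aloha corresponds to $Z\equiv1$ in this computation. So $\chi(\delta)$ is exactly the fraction of the slotted throughput that survives without synchronization. By (3.4), it decreases from 1 to the classical value $1/2$ as $\eta$ goes from 2 to $\infty$.

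### E. Optimizing the network cost

Consider the homogeneous network with Rayleigh fading and $W=0$. Place cluster-heads on a triangular grid with covering radius $R$, and hence with density $2/(3\sqrt3R^2)$. A sensor costs $C_s$ and a cluster-head costs $C_c$. We require that the nearest cluster-head collect a density of at least $\rho_0$ from every location, and we ignore sensing by the cluster-heads themselves. Put
$$\varphi(t)=\mathbf Ee^{-tZ},\qquad \sigma=\frac{B\gamma^\delta\pi^2\delta}{\sin\pi\delta}.$$

**Corollary III.7.** *The least cost per unit area, over $\lambda_s$, $R$, $b$ and all receivers, is*
$$\rho_0\,\min_{t>0}\ \frac1{\varphi(t)}\Bigl(\frac{C_s}{\lambda_e}+\frac{2\sigma C_c}{3\sqrt3\,t}\Bigr).$$

*Proof.* By (2.1) and (3.3), $\rho^*(x)=\lambda_e\lambda_s\,\varphi(\sigma\lambda_e\lambda_s|x|^2)$, which decreases in $|x|$. Put $t=\sigma\lambda_e\lambda_sR^2$. By Theorem III.5, the requirement can be met exactly when $\lambda_e\lambda_s\ge\rho_0/\varphi(t)$. The cost is $\lambda_e\lambda_s$ times the expression in parentheses. ∎

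## IV. Numerical results

*a) Homogeneous network.* The table evaluates (3.10) and (3.11) for $W=0$. The third column is the ratio to slotted Aloha when the interference is averaged and every decodable packet is delivered; it follows from [3]. The exponent 3.3 is the one used in [1].

| $\eta$ | Peak: $\chi(\delta)$ | Averaged: $(1+\delta)/2$ | $BU^*$ at $\gamma=1$ |
|---|---|---|---|
| 3 | 0.616 | 0.833 | 0.255 |
| 3.3 | 0.591 | 0.803 | 0.293 |
| 4 | 0.558 | 0.750 | 0.355 |
| 5 | 0.536 | 0.700 | 0.405 |
| 6 | 0.524 | 0.667 | 0.433 |

At $\eta=4$, per-symbol decoding delivers about 74% of the throughput predicted by averaging.

*b) Collision channel.* For finite $|\nu|$, letting $\xi\to\infty$ gives $a_\xi\to2|\nu|$ and $\psi(\xi)\to|\nu|$. Theorems III.1 and III.3 then yield
$$\mathbf P\{Q_{B,b}=0\}=e^{-2|\nu|B}\,(1+|\nu|b)\,e^{-|\nu|b}.$$
This can be checked directly, since the interference-free period runs from the last departure to the first arrival. The first factor is the classical pure Aloha formula.

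## V. Implementation issues and concluding remarks

We have obtained the law of the peak interference for Poisson packets of equal duration, and from it the capacity of a cluster-head that decodes symbol by symbol. The tracking receiver needs only the current SINR of the packets it holds and of a newly arriving packet. It must, however, detect a preamble during reception and resynchronize at once. Proposition III.4 covers radios that cannot do this.

Theorem III.3 concerns redundancy inside a contiguous packet, at a fixed symbol threshold. It says nothing against soft combining, a more robust modulation, or repetition at independent times.

We have not treated unequal packet durations or the renewal back-off model of [2]. The best history-dependent policy without preemption also remains open.

## Appendix: Mathematical modeling

For packets of duration $\ell$, let $A(t)$ and $D(t)$ be the total powers of the interferers that respectively start and end in $(0,t]$. On $[0,\ell]$ these processes depend on disjoint parts of the rain. They are therefore independent subordinators with Laplace exponent $\psi$, and
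$$I(t)=D(\ell)+A(t)-D(t),\qquad 0\le t<\ell. \tag{A.1}$$

### A. The peak of the shot noise

Let $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$, and put $w_j=V_j\prod_{i<j}(1-V_i)$. Then $\sum_jw_j=1$ almost surely. We use three known facts.

**(F1)** [7, Theorem 2.2]. Take real numbers $x_1,\dots,x_n$ in uniformly random order. Their largest partial sum, the empty sum included, has the law of $\sum_C(\sum_{k\in C}x_k)^+$, where $C$ runs over the cycles of a uniform random permutation.

**(F2)** [10, Chapter 3]. Given $(w_j)$, assign to $1,\dots,n$ independent labels with law $(w_j)$. The partition into classes of equal labels has the law of the partition into cycles in (F1).

**(F3)** [11, Chapter 9]. If $\tau$ is independent of $(w_j)$ and exponential with rate $q$, then $\{\tau w_j\}$ is a Poisson process on $(0,\infty)$ with intensity $t^{-1}e^{-qt}\,dt$.

Let $\theta_1,\theta_2,\dots$ be i.i.d. uniform on $(-\pi/2,\pi/2)$, independent of everything else. Since $\tan\theta$ is standard Cauchy under $\langle\cdot\rangle$, we have $\langle e^{iu\tan\theta}\rangle=e^{-|u|}$. Hence, for $x,y\ge0$,
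$$e^{-\xi\max(x,y)}=e^{-\xi(x+y)/2}\,e^{-\xi|x-y|/2}=\langle e^{-z_\theta x-\bar z_\theta y}\rangle. \tag{A.2}$$

**Lemma A.1.** *Let $n$ interferers of duration $B$ have fixed powers $p_1,\dots,p_n$ and independent starting times, uniform on $(-B,B)$. Their peak $M$ on $[0,B)$ satisfies*
$$\mathbf Ee^{-\xi M}=\mathbf E\prod_{k=1}^n\ \sum_jw_j\operatorname{Re}e^{-z_{\theta_j}p_k}. \tag{A.3}$$

*Proof.* Put $\varepsilon_k=-1$ if interferer $k$ starts before time 0, and $\varepsilon_k=1$ otherwise. The signs are independent and fair. Interferer $k$ changes the interference exactly once in $(0,B)$, by $\varepsilon_kp_k$, at a uniform time independent of its sign. So, given the signs, $M$ equals $\sum_{k:\varepsilon_k=-1}p_k$ plus the largest partial sum of the numbers $\varepsilon_kp_k$ in uniformly random order.

Apply (F1) and (F2) given the signs. Let $A_j$ and $D_j$ be the total powers with label $j$ and signs $+1$ and $-1$, respectively. Then
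$$M\overset d=\sum_j\bigl(D_j+(A_j-D_j)^+\bigr)=\sum_j\max(A_j,D_j).$$
Applying (A.2) to class $j$ with the angle $\theta_j$ gives
$$\mathbf Ee^{-\xi M}=\mathbf E\prod_je^{-z_{\theta_j}A_j-\bar z_{\theta_j}D_j}.$$
Given $(w_j,\theta_j)_j$, the labels and signs of different interferers are independent. Averaging over those of interferer $k$ produces the $k$th factor in (A.3). ∎

*Remark.* The lemma needs no Poisson assumption. It applies to any finite population of interferers whose offsets are independent and uniform given their powers.

*Proof of Theorem III.1.*

*Step 1: a mixture representation.* Suppose first that $|\nu|<\infty$. The powers of the interferers form a Poisson process with intensity $2B\nu$, and their starting times are independent and uniform. Lemma A.1 and the Poisson generating functional give
$$\mathbf Ee^{-\xi M_B}=\mathbf Ee^{-BZ_\xi},\qquad Z_\xi=\sum_jw_j\,a_\xi(\theta_j). \tag{A.4}$$
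For general $\nu$, keep only the powers above $\epsilon$ and let $\epsilon\downarrow0$. The peak increases to $M_B$. The truncated function $a_\xi$ also increases to its limit, because $\operatorname{Re}(1-e^{-z_\theta p})\ge0$. So (A.4) holds in general.

By (A.2) with $y=0$ and Tonelli's theorem,
$$\mathbf EZ_\xi=\langle a_\xi\rangle=2\psi(\xi)<\infty .$$
Also, $a_\xi\ge2\psi(\xi/2)>0$.

*Step 2: the transform in $B$.* Take $\tau$ as in (F3). The Laplace functional of the marked Poisson process $\{(\tau w_j,\theta_j)\}$ and Frullani's integral give
$$\mathbf E\frac q{q+Z_\xi}=\mathbf Ee^{-\tau Z_\xi}=\exp\Bigl(-\int_0^\infty\langle1-e^{-ta_\xi}\rangle\frac{e^{-qt}}t\,dt\Bigr)=e^{-\langle\log(1+a_\xi/q)\rangle}.$$
Therefore
$$\mathbf E(q+Z_\xi)^{-1}=e^{-\langle\log(q+a_\xi)\rangle}. \tag{A.5}$$
With (A.4), this is (3.2) for $q>0$. The case $q=0$ follows by monotone convergence.

*Step 3: inversion.* This step is the Cifarelli–Regazzini inversion [9], which we include for completeness. The function $a_\xi$ is real-analytic. It is not constant, since $a_\xi(0)=2\psi(\xi/2)<2\psi(\xi)=\langle a_\xi\rangle$. Hence $a_\xi(\theta_1)$ has no atoms.

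We can write $Z_\xi=V_1a_\xi(\theta_1)+(1-V_1)Z'$, with $V_1$, $\theta_1$ and $Z'$ independent. Given $\theta_1$ and $Z'$, this variable is uniform between two almost surely distinct numbers. So $Z_\xi$ has a density.

Both sides of (A.5) extend analytically to $q\notin(-\infty,0]$, with the principal logarithm. Put $q=-s-i\epsilon$ with $s>0$, and let $\epsilon\downarrow0$. For almost every $s$, the imaginary part of the left side tends to $\pi$ times the density of $Z_\xi$ at $s$.

On the right side, $|a_\xi-s-i\epsilon|$ decreases to $|a_\xi-s|$. The argument of $a_\xi-s-i\epsilon$ tends to $-\pi\mathbf 1(a_\xi<s)$ for almost every $\theta$. Moreover, $\langle\log|s-a_\xi|\rangle$ is finite for almost every $s$, because $\langle a_\xi\rangle<\infty$ and the logarithm is locally integrable. The right side therefore tends to
$$e^{-\langle\log|s-a_\xi|\rangle}\,e^{i\pi F_\xi(s)}.$$
So the density of $Z_\xi$ is $\mu_\xi$, and (A.4) becomes (3.1). ∎

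### B. Quantiles of the shot noise

We use the following identity.

**(F4)** [8]. Let $X$ be a Lévy process started at 0, let $X'$ be an independent copy, and let $B,b>0$. Then
$$\inf\bigl\{y:\operatorname{Leb}\{t\le B+b:X(t)\le y\}>B\bigr\}\overset d=\sup_{[0,B]}X+\inf_{[0,b]}X'.$$

The identity remains true with "$\ge B$" in place of "$>B$". Indeed, apply it with $B-\epsilon$ and $b+\epsilon$, and let $\epsilon\downarrow0$. The left side increases to the quantile defined with "$\ge B$". The right side converges almost surely, since a Lévy process has no fixed jump times.

*Proof of Theorem III.3.* The case $b=0$ of (3.5) is immediate, so let $b>0$. The interference is not a Lévy process, because the term $D(\ell)$ in (A.1) depends on the whole path. We remove this term by a change of measure.

Fix $\xi>0$. Under $\widetilde{\mathbf P}$, let $A$ and $D$ be independent driftless subordinators with Lévy measures $\nu(dp)$ and $e^{-\xi p}\nu(dp)$. For every $\ell$ and every nonnegative functional $\Phi$ of the paths on $[0,\ell]$, the Esscher formula gives
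$$\mathbf E[e^{-\xi D(\ell)}\Phi]=e^{-\ell\psi(\xi)}\,\widetilde{\mathbf E}\Phi. \tag{A.6}$$
Under $\widetilde{\mathbf P}$, the difference $X=A-D$ is a Lévy process whose law does not depend on $\ell$.

By (A.1), the supremum, the infimum and each quantile of $I$ equal $D(\ell)$ plus the same functional of $X$. Apply (A.6) with $\ell=B+b$, then (F4), and then (A.6) with $\ell=B$ and with $\ell=b$. This yields
$$
\begin{aligned}
\mathbf Ee^{-\xi Q_{B,b}}
&=e^{-(B+b)\psi(\xi)}\ \widetilde{\mathbf E}e^{-\xi\sup_{[0,B]}X}\ \widetilde{\mathbf E}e^{-\xi\inf_{[0,b]}X}\\
&=\mathbf Ee^{-\xi M_B}\ \mathbf Ee^{-\xi m_b}.
\end{aligned}
$$
Since $\xi$ is arbitrary, (3.5) follows.

For fixed $\ell$, the map $B\mapsto Q_{B,\ell-B}$ is the increasing rearrangement of $I$ on $[0,\ell)$. Hence
$$\int_0^\ell\mathbf Ee^{-\xi M_B}\,\mathbf Ee^{-\xi m_{\ell-B}}\,dB=\int_0^\ell\mathbf Ee^{-\xi I(t)}\,dt=\ell e^{-\ell\psi(\xi)}.$$
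The Laplace transform of the right side in $\ell$ is $(q+\psi(\xi))^{-2}$. The left side is a convolution, so dividing by (3.2) gives (3.6). ∎

### C. An Erlang loss system with peak interference

For a locking receiver, departures of interferers are not homogeneous in time, so Lemma A.1 does not apply. We use a pathwise identity instead.

Extend functions in $L^2(0,\infty)$ by zero to the negative half-line. For $x\in\mathbb R$, define the contraction
$$(R_x\phi)(y)=e^{-\xi|x|/2}\phi(y-x),\qquad y>0.$$
Then $R_{-x}=R_x^*$. Let $e_n(y)=\sqrt\xi\,e^{-\xi y/2}\mathrm L_n(\xi y)$, $n\ge0$, be the orthonormal basis of Laguerre functions.

**Lemma A.2.** *Suppose that the interference during a packet has finitely many jumps $x_1,\dots,x_n$, in this order, and that each interferer causes exactly one jump. Then its peak $M$ satisfies*
$$e^{-\xi M}=(e_0,R_{x_1}\cdots R_{x_n}e_0).$$
*In the basis $(e_n)$, for $p>0$, the operators $R_p$ and $R_{-p}$ are the Toeplitz matrices with symbols $e^{-pz}$ and $e^{-p\bar z}$, where $z=\xi/(1-\zeta)$.*

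*Proof.* Let $A$ and $D$ be the total sizes of the upward and downward jumps. Let $S\ge0$ be the largest partial sum of the jumps. Then $M=D+S$, and for almost every $y$,
$$(R_{x_1}\cdots R_{x_n}e_0)(y)=e^{-\xi(A+D)/2}\sqrt\xi\,e^{-\xi(y-A+D)/2}\,\mathbf 1(y>S).$$
The inner product of this function with $e_0$ is $e^{-\xi(D+S)}$.

For $|\zeta|<1$, and hence $\operatorname{Re}z>\xi/2$, consider the bounded functional
$$\phi\mapsto\int_0^\infty e^{-(z-\xi/2)y}\phi(y)\,dy .$$
It sends $e_n$ to $\sqrt\xi\,\zeta^n/z$. Applying $R_p$ to $\phi$ multiplies its value by $e^{-pz}$. So $R_p$ acts on coefficient sequences as multiplication by the power series of $e^{-pz}$ in $\zeta$. Taking adjoints gives the claim for $R_{-p}$. ∎

*Proof of Proposition III.4.*

*Step 1: the traffic seen by an accepted packet.* This step follows [1]. The receiver alternates between busy periods of length $B$ and independent exponential idle periods with rate $\lambda$. The acceptance probability is thus $1/(1+\lambda B)$.

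Consider a typical packet accepted at time 0, and let $\tau$ be the preceding idle period. Apply the strong Markov property at the previous acceptance time. The admissible arrivals during that busy period, $(-B-\tau,-\tau)$, are Poisson and independent of $\tau$. There are none in $(-\tau,0)$. Non-admissible packets and all arrivals after time 0 keep their original law, and none of these variables depends on the marks of the accepted packet.

Consequently, given $\tau$, upward jumps have intensity $\nu$ on all of $(0,B)$. Downward jumps have intensity $\nu$ before time $(B-\tau)^+$, and intensity $\nu^\circ$ afterwards.

*Step 2: averaging the product.* Consider an interval of length $t$ with upward intensity $\nu$ and downward intensity $\nu'$. Summing over the Poisson number of jumps, the mean of the ordered product of their operators is
$$\exp\Bigl(-t\int(\mathrm{Id}-R_p)\,\nu(dp)-t\int(\mathrm{Id}-R_{-p})\,\nu'(dp)\Bigr).$$
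By Lemma A.2, this is $e^{-t\mathsf T_f}$ when $\nu'=\nu$, and $e^{\lambda t}e^{-t\mathsf T_g}$ when $\nu'=\nu^\circ$. Products over disjoint intervals are independent given $\tau$. Integrating over $\tau<B$ with density $\lambda e^{-\lambda t}$ gives the integral in (3.7). The event $\tau\ge B$, of probability $e^{-\lambda B}$, gives the other term.

*Step 3: factorization.* The semigroups above are contractions. The Laplace transform of (3.7) in $B$ is therefore
$$\bigl[(q+\mathsf T_g)^{-1}+\lambda(q+\mathsf T_f)^{-1}(q+\mathsf T_g)^{-1}\bigr]_{00}. \tag{A.7}$$

Write $z=\xi/2+iy$. Both $q+f$ and $q+g$ have the form
$$r-\int e^{-iyx}\,\omega(dx),\qquad r=q+2|\nu|,$$
where $\omega$ is a positive measure on $\mathbb R$ of mass less than $r$. By the power series of the logarithm, their logarithms are Fourier transforms of finite signed measures.

For $x>0$, the function $e^{-iyx}$ is the boundary value of an analytic function of $\zeta$ bounded by 1 in the unit disc. For $x<0$, the same holds with $1/\zeta$ in place of $\zeta$. Splitting the signed measure at 0 thus shows that
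$$g_\pm=\exp\Bigl(\sum_{n\ge1}\beta_{\pm n}\zeta^{\pm n}\Bigr)$$
are bounded and have bounded reciprocals. Hence
$$q+\mathsf T_g=e^{\beta_0}\,\mathsf T_{g_-}\mathsf T_{g_+},\qquad (q+\mathsf T_g)^{-1}=e^{-\beta_0}\,\mathsf T_{1/g_+}\mathsf T_{1/g_-}.$$
The matrix $\mathsf T_{1/g_-}$ is upper triangular with unit diagonal, so it fixes $e_0$. It follows that
$$(q+\mathsf T_g)^{-1}e_0=e^{-\beta_0}\sum_nv_ne_n .$$
In the same way, $(q+\mathsf T_f)^{-1}e_0=e^{-\alpha_0}\sum_nu_ne_n$. Both matrices are real, $\mathsf T_f$ is symmetric, and $v_0=1$. So (A.7) equals (3.8). ∎
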